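# Visiting versus Covering: Simple Random Walks in Arbitrary One-Hop Replication Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a network with one-hop replication, a random walk that visits a node also covers all its neighbors. This is known to shorten searches considerably on random graphs and other well-connected families. We ask how much it can help on an arbitrary network.

Let $C_G$ and $D_G$ be the expected numbers of hops that the simple random walk needs, from the worst source, to visit and to cover all nodes. Let $K_G$ be the expected number of independent degree-biased samples needed to draw every node. We prove that $C_G=\Theta(D_G+K_G)$ for every connected simple graph, with absolute constants. So replication speeds up full coverage by more than a constant factor only on networks where the plain walk is already as efficient as independent sampling, up to a constant. If $K_G$ and the maximum hitting time are both $o(C_G)$, then $D_G=(1-o(1))C_G$, however large the degrees are. We also prove that replication shortens the worst-case expected search by $O(m/\delta)$ hops, where $m$ is the number of links and $\delta$ is the minimum degree. The main tool is a new inequality for electrical networks.

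## 1 Introduction

A random walk searches a network by passing a query from each node to a uniformly chosen neighbor. The expected number of hops needed to visit all nodes, usually called the cover time, is well understood. Ding, Lee and Peres [7] determined it on every graph, up to a constant factor, in terms of the Gaussian free field. Zhai [15] obtained the sharp constant when hitting times are of lower order.

**One-hop Replication.** In many peer-to-peer designs a node stores an index of its neighbors' resources. We use the terminology of Rodero-Merino, Fernández Anta, López and Cholvi [14]: a node is *visited* when the walk reaches it, and *covered* when the walk reaches it or one of its neighbors. They estimate both numbers from the degree distribution, treating the walk essentially as independent degree-biased sampling. Their estimates agree with simulations on random graphs and fail on tori. This leaves open how covering relates to visiting on networks that do not behave like independent sampling.

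**Previous Work and the Free Field.** Search with replication in power-law networks was studied by Adamic et al. [1] and by Mihail, Saberi and Tetali [13]. Cooper and Frieze computed cover times with lookahead for random regular and scale-free graphs [4, 5]. Berenbrink et al. [3] proved speed-ups for walks that mark neighbors on several classes of graphs. We know of no earlier comparison of visiting and covering that is tight on all graphs.

The closest general tool is Zhai's domination theorem [15], which is closely related to a coupling of Lupu [10]. Adjacent nodes are at effective resistance at most one. With this bound, Zhai's results readily give the upper bounds in Theorems 1 and 2 below, with $m\log n$ in place of $K_G$. That suffices when the average degree is bounded. On a $k$-regular graph, however, $m\log n$ is about $k$ times too large. It gives no information at all for $k\ge n/\log n$, because regular graphs have $C_G=O(n^2)$ [8]. Large degrees are also the case in which one would expect replication to help most.

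**Our Contributions.** Let $G$ be a connected simple graph with $n\ge2$ nodes, $m$ links, degrees $d_v$ and minimum degree $\delta$. We compare the following quantities for the simple random walk.

- *The visiting length* $C(s)$ is the expected number of hops from $s$ until all nodes are visited. We set $C_G=\max_sC(s)$.
- *The covering length* $D(s)$ is the expected number of hops from $s$ until all nodes are covered. We set $D_G=\max_sD(s)$.
- *The search lengths* $H_{s,v}$ and $S_{s,v}$ are the expected numbers of hops from $s$ until $v$ is visited and covered, respectively. We set $H_G=\max_{s,v}H_{s,v}$.
- *The sampling length* $K_G$ is the expected number of independent draws from $\pi_v=d_v/2m$ until every node has appeared. It depends only on the degrees.

All implied constants in this paper are absolute.

**Theorem 1.** *For every connected simple graph,*
$$C_G=\Theta(D_G+K_G).$$
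*In particular, $C_G=\Theta(D_G+n\log n)$ for every connected regular graph.*

**Theorem 2.** *For every connected simple graph and every source $s$,*
$$0\le\sqrt{C_G}-\sqrt{D(s)}=O\big(\sqrt{K_G}+\sqrt{H_G}\big).$$
*Hence $D(s)/C_G\to1$, uniformly in $s$, along any sequence of graphs with $K_G+H_G=o(C_G)$.*

**Theorem 3.** *For every connected simple graph and every source $s$,*
$$\max_vH_{s,v}\le\max_vS_{s,v}+\frac{292\,m}{\delta},\qquad \frac1n\sum_v(H_{s,v}-S_{s,v})\le\frac{8m}{\delta}.$$

By Theorem 1, there is an absolute constant $A$ such that $D_G=\Theta(C_G)$ whenever $C_G\ge AK_G$. On all these networks, the deterministic polynomial-time algorithm of [7] therefore approximates $D_G$ within a constant factor. Our results do not determine $D_G$ when it is much smaller than $K_G$.

Section 2 develops the electrical inequality and proves Theorem 3. Section 3 proves Theorems 1 and 2. It also shows that the term $\sqrt{K_G}$ has the right order, and that Theorem 1 is false for two-hop replication. Section 4 concludes.

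## 2 Analysis of Neighborhoods

A neighbor of $v$ can be electrically far from $v$, for instance across a bridge. Covering $v$ may then be much easier than visiting it. In this section we show that the nodes with no such neighbor are spread throughout every network.

### 2.1 Model and Assumptions

Write $G=(V,E)$, and let $N[v]$ consist of $v$ and its neighbors. No assumption is made on mixing or on degree correlations. For $f,g:V\to\mathbb R$, let
$$Pf(v)=\frac1{d_v}\sum_{u\sim v}f(u),\qquad Lf(v)=\sum_{u\sim v}(f(v)-f(u)),$$
$$\mathcal E(f,g)=\langle Lf,g\rangle=\sum_{uv\in E}(f(u)-f(v))(g(u)-g(v)).$$
We abbreviate $\mathcal E(f)=\mathcal E(f,f)$. The inner product $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|$ are the unweighted Euclidean ones.

**Effective Resistance.** Give each link unit resistance, and let $R$ denote effective resistance. We use four standard facts [2, 11].

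- The commute identity states that $H_{u,v}+H_{v,u}=2mR(u,v)$.
- Foster's theorem states that $\sum_{uv\in E}R(u,v)=n-1$.
- By Rayleigh's principle, adding links or identifying nodes cannot increase $R$.
- For a nonempty set $B$ and $v\notin B$, the resistance $R(v,B)$ is the maximum of $f(v)^2/\mathcal E(f)$ over nonzero $f$ vanishing on $B$.

**The Gaussian Free Field.** Fix a source $s$. The free field $\eta$ is the standard Gaussian vector in the space of functions vanishing at $s$, with inner product $\mathcal E$. Thus $\operatorname{Var}(\eta_u-\eta_v)=R(u,v)$, and
$$\operatorname{Cov}\big(\mathcal E(f,\eta),\mathcal E(g,\eta)\big)=\mathcal E(f,g),\qquad \operatorname{Cov}\big(\mathcal E(f,\eta),\eta_u-\eta_v\big)=f(u)-f(v).\tag{1}$$
The number $M=\mathbb E\max_v\eta_v$ does not depend on $s$.

We split the field into its neighborhood average and a remainder:
$$\xi=P\eta,\qquad Z_v=\eta_v-\xi_v=\mathcal E(\mathbf 1_v/d_v,\eta).$$
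By (1), for $u\ne v$,
$$\operatorname{Var}Z_v=\frac1{d_v},\qquad\operatorname{Cov}(Z_u,Z_v)=-\frac{\mathbf 1\{u\sim v\}}{d_ud_v}.\tag{2}$$

We use two standard Gaussian inequalities [9]. First, if $F$ is $\kappa$-Lipschitz for the norm $\mathcal E^{1/2}$, then
$$\mathbb P\big(|F(\eta)-\mathbb EF(\eta)|>x\big)\le2e^{-x^2/2\kappa^2}.\tag{3}$$
Second, by Slepian's inequality, lowering the covariances of a centered Gaussian vector while keeping its variances cannot lower its expected maximum.

**Two Results of Zhai.** Let the walk wait an independent exponential time of mean one before each hop. This does not change the expected lengths defined in Section 1.

Let $\tau_{\rm vis}$ be the time at which all nodes have been visited, and let $R_*=\max_{u,v}R(u,v)$. Zhai [15] proved that there are absolute constants $c_1,c_2>0$ such that, for $\lambda\ge c_1$,
$$\mathbb P_s\Big(|\tau_{\rm vis}-mM^2|\ge m\big(M\sqrt{\lambda R_*}+\lambda R_*\big)\Big)\le c_1e^{-c_2\lambda}.$$
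Integration gives $|C(s)-mM^2|=O(mM\sqrt{R_*}+mR_*)$. Since $mR_*\le H_G$, it follows that
$$\big|\sqrt{C(s)}-\sqrt m\,M\big|=O(\sqrt{H_G})\quad\text{for every }s.\tag{4}$$

The *local time* of $v$ is the time spent at $v$, divided by $d_v$. Start the walk at $s$ and stop it when the local time of $s$ reaches $t>0$. Let $\ell_t(v)$ be the local time of $v$ at that moment. Zhai's domination theorem [15] states that
$$\big(\sqrt{2\ell_t(v)}\big)_{v\in V}\ \text{ is stochastically dominated by }\ \big((\eta_v+\sqrt{2t})_+\big)_{v\in V}.\tag{5}$$

### 2.2 Excess Resistance

For a link $uv$, define its *excess* as $\rho_{uv}=\operatorname{Var}(\xi_u-\xi_v)\ge0$. By (1) and (2),
$$\operatorname{Cov}(\eta_u-\eta_v,Z_u-Z_v)=\frac1{d_u}+\frac1{d_v},\qquad \operatorname{Var}(Z_u-Z_v)=\frac1{d_u}+\frac1{d_v}+\frac2{d_ud_v}.$$
Since $\xi=\eta-Z$, we obtain
$$\rho_{uv}=R(u,v)-\frac1{d_u}-\frac1{d_v}+\frac2{d_ud_v}.\tag{6}$$
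Foster's theorem now gives
$$\sum_{uv\in E}\rho_{uv}=-1+\sum_{uv\in E}\frac2{d_ud_v}\le\frac n\delta.\tag{7}$$

The idea of subtracting degree terms from $R$ and summing with Foster's theorem is due to Coppersmith, Feige and Shearer [6]. We need a version of (7) that holds inside any part of the network. Let $e(U,W)$ be the number of links between disjoint sets $U$ and $W$.

**Lemma 4.** *For all $U\subseteq T\subseteq V$,*
$$\sum_{uv\in E:\ u,v\in U}\rho_{uv}\le\frac2\delta\big(|T|+e(U,V\setminus T)\big).$$

*Proof.* Build a graph $G'$ from the links that have at least one end in $U$. Whenever such a link has its other end outside $T$, replace that end by a new leaf used only by this link. Discard isolated nodes. Then $G'$ is simple and has at most $|T|+e(U,V\setminus T)$ nodes. Let $d'$ and $\rho'$ denote its degrees and excesses, computed in each component.

Nodes of $U$ keep their degrees. Also, $G$ is recovered from $G'$ by identifying nodes and adding nodes and links. So Rayleigh's principle and (6) give $\rho_{uv}\le\rho'_{uv}$ for links inside $U$.

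All the $\rho'$ are nonnegative. Applying the identity in (7) to each component, we find that the sum in the lemma is at most
$$\sum_{uw\in E(G')}\frac2{d'_ud'_w}.$$
For each link of $G'$, choose an end $u\in U$ and charge its term to the other end $w$. The term is at most $2/(\delta d'_w)$, and $w$ is charged at most $d'_w$ times. Each node of $G'$ thus receives at most $2/\delta$. ∎

### 2.3 Anchor Nodes

Let $\varrho_v=\sum_{u\sim v}\rho_{uv}$. Call $v$ an *anchor* if $\varrho_v\le128/\delta$, and let $B$ be the set of anchors. By (6),
$$R(u,b)\le130/\delta\qquad\text{for all }b\in B,\ u\in N[b].\tag{8}$$

Equation (7) shows that most nodes are anchors. This is not enough, because the visiting length may be decided by a small part of the network. The next inequality shows that no part is far from the anchors.

**Lemma 5.** *For every $f:V\to\mathbb R$,*
$$\|f\|^2\le9\,\mathcal E(f)+2\sum_{b\in B}f(b)^2.$$

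*Proof.* Since $\mathcal E(|f|)\le\mathcal E(f)$, we may assume that $f\ge0$. Apply Lemma 4 with $U_x=\{f^2>x\}$ and $T_x=\{f^2>x/4\}$, and integrate over $x>0$.

The integral of $|T_x|$ is $4\|f\|^2$. A link $uw$ with $f(u)\ge f(w)$ joins $U_x$ to $V\setminus T_x$ exactly when $4f(w)^2\le x<f(u)^2$. This interval is empty unless $f(w)<f(u)/2$. In that case its length is at most $f(u)^2\le4(f(u)-f(w))^2$. Therefore
$$\sum_{uv\in E}\rho_{uv}\min\{f(u)^2,f(v)^2\}\le\frac8\delta\big(\|f\|^2+\mathcal E(f)\big).\tag{9}$$

Call $v$ *flat* if $f(u)\ge f(v)/2$ for every neighbor $u$. We bound the contributions of two kinds of node.

- *Nodes that are not flat.* Such a node $v$ has a neighbor $u$ with $f(u)<f(v)/2$, so $f(v)^2\le4(f(v)-f(u))^2$. A link can serve in this way only for its higher end. These nodes thus contribute at most $4\mathcal E(f)$ to $\|f\|^2$.
- *Flat nodes outside $B$.* If $v$ is flat, the minimum in (9) is at least $f(v)^2/4$ on every link at $v$. Each link has two ends, so
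$$\sum_{v\text{ flat}}\varrho_vf(v)^2\le\frac{64}\delta\big(\|f\|^2+\mathcal E(f)\big).$$
Outside $B$ we have $\varrho_v>128/\delta$. These nodes thus contribute at most $(\|f\|^2+\mathcal E(f))/2$.

Adding the anchors, we get
$$\|f\|^2\le4\mathcal E(f)+\tfrac12\big(\|f\|^2+\mathcal E(f)\big)+\sum_{b\in B}f(b)^2,$$
which rearranges to the claim. ∎

Anchors are defined through the minimum degree. Even so, the next estimates depend on the degree of each individual node. This is what allows $K_G$ to appear in Theorem 1 for arbitrary degree distributions.

**Lemma 6.** *For every node $v$ we have $R(v,B)\le16/d_v$. Moreover, there is a probability vector $\omega_v$ supported on $B$ such that*
$$\|\omega_v\|^2\le\frac9{d_v},\qquad\operatorname{Var}\big(\eta_v-\langle\omega_v,\eta\rangle\big)\le\frac{16}{d_v}.$$

*Proof.* Let $f$ vanish on $B$. The Cauchy–Schwarz inequality and Lemma 5 give
$$|f(v)|\le|f(v)-Pf(v)|+|Pf(v)|\le\frac{\sqrt{\mathcal E(f)}+\|f\|}{\sqrt{d_v}}\le4\sqrt{\frac{\mathcal E(f)}{d_v}}.$$
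This proves the first claim.

For the second, let $\mu$ be the uniform distribution on the neighbors of $v$, so that $\|\mu\|^2=1/d_v$. Let $Q=L+\operatorname{diag}(\mathbf 1_B)$. By Lemma 5, all eigenvalues of $Q$ are at least $1/9$.

Put $f=Q^{-1}\mu$ and $\omega_v=f\mathbf 1_B$. The function $f$ is the unique minimizer of $\langle g,Qg\rangle-2\langle\mu,g\rangle$. Replacing $g$ by $|g|$ does not increase this expression, so $f\ge0$. Summing the equation $Lf+\omega_v=\mu$ over $V$ shows that $\omega_v$ is a probability vector. Also,
$$\mathcal E(f)+\|\omega_v\|^2=\langle\mu,Q^{-1}\mu\rangle\le9/d_v.$$
Finally,
$$\eta_v-\langle\omega_v,\eta\rangle=Z_v+\langle\mu-\omega_v,\eta\rangle=Z_v+\mathcal E(f,\eta).$$
By (1) and (2), its standard deviation is at most $(1+3)/\sqrt{d_v}$. ∎

### 2.4 Search Length

*Proof of Theorem 3.* Stop the walk when it first enters $N[v]$. The strong Markov property and the commute identity give
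$$H_{s,v}-S_{s,v}\le2m\max_{u\sim v}R(u,v).\tag{10}$$
By (6), the maximum is at most $\varrho_v+2/\delta$. By (7), $\sum_v\varrho_v\le2n/\delta$. Averaging (10) over $v$ proves the second inequality of the theorem.

For the first, we show that some anchor is almost as hard to visit as any given node $v\notin B$. Let $g$ be the voltage of the unit current from $v$ to $B$, with $g=0$ on $B$. Then $g\ge0$, $g(v)=R(v,B)$, and $Lg=\mathbf 1_v-\nu$ for a probability vector $\nu$ on $B$.

For each node $w$, the function $h_w(x)=H_{x,w}$ satisfies $Lh_w(x)=d_x-2m\mathbf 1_w(x)$. Hence
$$h_v-\sum_{b\in B}\nu(b)h_b+2mg$$
has zero Laplacian, and so is constant. Its value at $v$ is at most $2mR(v,B)$. Evaluating it at $s$ and using Lemma 6, we obtain
$$H_{s,v}\le\max_{b\in B}H_{s,b}+32m/\delta.$$
This inequality also holds trivially for $v\in B$. By (8) and (10), every anchor satisfies $H_{s,b}\le S_{s,b}+260m/\delta$. Adding the two bounds completes the proof. ∎

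## 3 Coverage by Random Walks

By (4), the visiting length is governed by the highest value of the free field. We will bound the covering length from below through
$$X=\max_v\ \min_{u\in N[v]}\eta_u,$$
the highest level that the field reaches on an entire neighborhood. We first express $K_G$ in a convenient form, then compare $\mathbb EX$ with $M$, and finally return to the walk.

### 3.1 Sampling Length

Define $a>0$ by
$$\sum_ve^{-ad_v}=\frac12.$$
Then $a\ge(\ln2)/\delta$, and $\sum_ve^{-jad_v}\le2^{-j}$ for every real $j\ge1$.

**Lemma 7.** *We have $K_G=\Theta(ma)$ and $K_G=O(C_G)$.*

*Proof.* Make the draws at the times of a Poisson process of rate one. Then $K_G=\mathbb E\max_v\zeta_v$, where the $\zeta_v$ are independent exponential variables of rates $d_v/2m$. We have
$$\mathbb P(\max_v\zeta_v>2maj)\le2^{-j}\quad(j\ge1),\qquad \mathbb P(\max_v\zeta_v>2ma)\ge1-e^{-1/2}.$$
These bounds give $K_G=\Theta(ma)$.

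Now let $g_v,g'_v$ be independent centered Gaussian variables of variance $1/d_v$. The variable $m(g_v^2+g_v'^2)$ has the law of $\zeta_v$, so
$$K_G\le2m\,\mathbb E\max_vg_v^2.$$
By (3), the variance of $\max_v|g_v|$ is $O(1/\delta)$, while its mean is at least $\sqrt{2/(\pi\delta)}$. Hence $\mathbb E\max_vg_v^2=O\big((\mathbb E\max_v|g_v|)^2\big)$.

For distinct nodes $x,y$, we have $\mathbb E|g_x|\le\mathbb E|g_x-g_y|\le2\,\mathbb E\max_vg_v$. Therefore
$$\mathbb E\max_v|g_v|\le\mathbb E|g_x|+\mathbb E(\max_vg_v-\min_vg_v)\le4\,\mathbb E\max_vg_v.$$
By (2) and Slepian's inequality,
$$\mathbb E\max_vg_v\le\mathbb E\max_vZ_v\le\mathbb E(\max_v\eta_v-\min_v\eta_v)=2M.$$
Thus $K_G=O(mM^2)$. This is $O(C_G)$ by (4), since $H_G\le C_G$. ∎

The parameter $a$ also controls Gaussian maxima. Suppose that, for each $v$, the function $F_v$ is $(\kappa/\sqrt{d_v})$-Lipschitz for $\mathcal E^{1/2}$. By (3) and a union bound, $\max_v|F_v(\eta)-\mathbb EF_v(\eta)|$ exceeds $\kappa\sqrt{2aj}$ with probability at most $2^{1-j}$ for $j\ge1$. Hence
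$$\mathbb E\max_v|F_v(\eta)-\mathbb EF_v(\eta)|=O(\kappa\sqrt a).\tag{11}$$

### 3.2 High Neighborhoods of the Free Field

**Lemma 8.** *We have $M-\mathbb EX=O(\sqrt a)$.*

*Proof.* For an anchor $b$, let $Y_b=\eta_b-\min_{u\in N[b]}\eta_u$. For each node $v$, take $\omega_v$ from Lemma 6 and set
$$W_v=\eta_v-\sum_{b\in B}\omega_v(b)\min_{u\in N[b]}\eta_u
=\big(\eta_v-\langle\omega_v,\eta\rangle\big)+\sum_{b\in B}\omega_v(b)Y_b.$$
Since $\omega_v$ is a probability vector, $\eta_v\le X+W_v$. So it suffices to show that $\mathbb E\max_vW_v=O(\sqrt a)$. We bound the means and the fluctuations separately.

- *Means.* From $\eta=\xi+Z$ we get
$$Y_b\le2\max_u|Z_u|+\Big(\sum_{u\sim b}(\xi_b-\xi_u)^2\Big)^{1/2}.$$
The first term has mean $O(\sqrt a)$, by (2) and (11). The second has mean at most $\sqrt{\varrho_b}\le\sqrt{128/\delta}=O(\sqrt a)$. The linear part of $W_v$ is centered, so $\mathbb EW_v=O(\sqrt a)$ uniformly in $v$.

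- *Fluctuations.* If $\eta$ is changed by a function $h$, then $Y_b$ changes by at most $\big(\sum_{u\sim b}(h(b)-h(u))^2\big)^{1/2}$. The squares of these bounds sum to at most $2\mathcal E(h)$. By the Cauchy–Schwarz inequality, $\sum_b\omega_v(b)Y_b$ has Lipschitz constant at most $\sqrt2\,\|\omega_v\|\le3\sqrt2/\sqrt{d_v}$. The Lipschitz constant of the linear part equals its standard deviation, which is at most $4/\sqrt{d_v}$. So $W_v$ is $(9/\sqrt{d_v})$-Lipschitz.

Applying (11) to the functions $W_v$ finishes the proof. ∎

### 3.3 Visiting Length and Covering Length

**Lemma 9.** *For every source $s$, we have $D(s)+H_G\ge m\,(\mathbb EX)_+^2$.*

*Proof.* Let $\tau$ be the first time at which all nodes are covered, and let $t_*$ be the local time of $s$ at time $\tau$.

If $t_*<t$, then every set $N[v]$ contains a node $u$ with $\ell_t(u)>0$. This is an increasing property of $\ell_t$. By (5) and the symmetry of $\eta$,
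$$\mathbb P_s(t_*<t)\le\mathbb P\Big(\min_v\max_{u\in N[v]}\eta_u>-\sqrt{2t}\Big)=\mathbb P(X<\sqrt{2t}).$$
So $\sqrt{2t_*}$ stochastically dominates $X_+$. By Jensen's inequality, $2\,\mathbb E_st_*\ge(\mathbb EX)_+^2$.

Let $\tau'$ be the first time, at or after $\tau$, at which the walk is at $s$. Then $\mathbb E_s\tau'\le D(s)+H_G$, and the time spent at $s$ before $\tau'$ is $d_st_*$.

We now use the occupation identity [2, Chapter 2]. For an integrable stopping time at which the walk is back at its source $s$, the expected time spent at $s$ equals $\pi_s$ times the expected duration. Here it gives $\mathbb E_s\tau'=2m\,\mathbb E_st_*$, and the lemma follows. ∎

*Proof of Theorem 2.* Every visited node is covered, so $D(s)\le C_G$. For the other direction, apply (4), then Lemma 8, and then Lemmas 9 and 7:
$$\begin{aligned}\sqrt{C_G}&\le\sqrt m\,M+O(\sqrt{H_G})\\&\le\sqrt m\,\mathbb EX+O(\sqrt{ma}+\sqrt{H_G})\\&\le\sqrt{D(s)}+O(\sqrt{K_G}+\sqrt{H_G}).\end{aligned}$$
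This proves the theorem. ∎

*Proof of Theorem 1.* We have $D_G\le C_G$, and $K_G=O(C_G)$ by Lemma 7.

Conversely, Theorem 2 gives $C_G=O(D_G+K_G+H_G)$. Since $S_{s,v}\le D_G$, Theorem 3 gives $H_G\le D_G+292m/\delta$. Finally, $K_G\ge2m/\delta$, which is the expected number of draws needed to see a fixed node of minimum degree. Hence $H_G=O(D_G+K_G)$, and so $C_G=O(D_G+K_G)$. ∎

### 3.4 Evaluation on Examples

**Complete Graphs.** Here $D_G=0$, while $C_G$ and $K_G$ are both of order $n\log n$. So the term $K_G$ cannot be removed from Theorem 1.

**Tori of Cliques.** Let $G$ be the Cartesian product of the $q\times q$ torus and a clique on $q$ nodes. It has $n=q^3$ nodes of degree $q+3$.

A unit flow can be spread over the $q$ copies of the torus, which gives $R_*=O((\log q)/q)$. Hence $H_G$ and $K_G$ are both $O(n\log n)$. The averages of $\eta$ over the cliques form, up to a common shift, the free field of the torus divided by $\sqrt q$. The latter field has expected maximum of order $\log q$, so (4) gives $C_G=\Omega(n\log^2n)$.

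By Theorem 2, $D_G=(1-o(1))C_G$. Each node answers for about $n^{1/3}$ others, yet the fraction of hops saved tends to zero.

**Sharpness of the Square Root.** Attach $k$ paths of length $r$ to a common center, and attach $k$ leaves to the far end of each path. Let $r\to\infty$ with $r=o(\log k)$. Then $m=k(r+k)$, $H_G=O(mr)$ and $K_G=\Theta(m\log k)$.

Choosing the highest path end and then its highest leaf gives
$$M\ge(\sqrt r+1)\big(\sqrt{2\ln k}-O(1)\big).$$
On the other hand, visiting the $k$ path ends covers the network. From any node, a given end is reached within $2mr(1+O(1/k))$ expected hops, by passing through the center. Matthews' bound [12] says that visiting $k$ nodes takes at most $1+\ln k$ times their maximum hitting time. So
$$\sqrt{D_G}\le\sqrt{2mr\ln k}+O(\sqrt{mr}).$$
Together with (4), these bounds give
$$\sqrt{C_G}-\sqrt{D_G}\ge(1-o(1))\sqrt{2m\ln k}=\Omega(\sqrt{K_G}).$$

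In this example $H_G=o(K_G)$, so the term $\sqrt{K_G}$ in Theorem 2 has the right order. Also, $C_G-D_G=\Omega(\sqrt r\,K_G)$. The stronger additive bound $C_G\le D_G+O(K_G)$ is therefore false.

**Two-hop Replication.** Join two cliques of $n/2$ nodes by a single link. The commute identity gives $C_G\ge m=\Theta(n^2)$, while $K_G=\Theta(n\log n)$. By Theorem 1, one-hop replication still needs $\Omega(n^2)$ hops.

However, each end of the joining link is within distance two of every node, and the walk reaches one of these ends within $n/2$ expected hops. So the two-hop analogue of Theorem 1 fails by a factor of order at least $n/\log n$.

## 4 Conclusions

On every connected simple graph, the visiting length of the simple random walk is comparable to the sum of its covering length and the length of independent sampling. When sampling and hitting times are both of lower order, the visiting and covering lengths are asymptotically equal. Thus an unbounded speed-up of full coverage by one-hop replication can occur only when $C_G=\Theta(K_G)$.

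Two questions remain open. We do not know whether the term $\sqrt{H_G}$ can be removed from Theorem 2. We also have no characterization of $D_G$ when it is much smaller than $K_G$. For regular networks, the averaged field $\xi$ is a natural candidate for describing that range.
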